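# The solving time of a binary perceptron with few or no hidden states

Claude

*Autonomous unpublished manuscript*

## Abstract

A student perceptron with $N$ binary synapses ($N$ odd) has to identify exactly a noiseless binary teacher from a stream of uniformly random $\pm1$ patterns. Between patterns it keeps only its weights and $B$ further bits of hidden state. We prove that the optimal solving time over all on-line rules, local or not, is of order
$$N+N\log N\,\log\Big(1+\frac{N}{B+1}\Big)$$
for every $B\ge0$. In particular, a student with no hidden states can be trained with order $N\log^2N$ patterns, and no rule is faster. One hidden bit per synapse lowers the optimum to order $N\log N$. The time $N\sqrt{\log N}$ obtained by Baldassi for the SBPI algorithm is attainable with $K$ states per synapse if and only if $\log K$ is at least of order $\sqrt{\log N}$. The rules with which we attain these bounds are not local.

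## 1 Introduction

The efficient on-line algorithms for perceptrons with binary synapses store more than the weights. In the Stochastic Belief-Propagation-Inspired (SBPI) algorithm [4], each weight is the sign of a hidden integer which accumulates evidence. Baldassi [3] studied SBPI when the patterns are labelled by a binary teacher. His mean-field calculation gives a solving time of order $N\sqrt{\log N}$, and his simulations show that the hidden variables can be confined to order $\sqrt N$ values. We ask how far these two resources can be reduced by changing the algorithm, and above all what happens if the hidden states are removed.

Kinzel and Urbanczik [11] argued that on-line learning is then impossible. Their calculation concerns rules which increase the expected overlap with the teacher at each step. It does not cover a student which temporarily uses some weights as a workspace.

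Lower bounds for arbitrary rules come from the theory of streaming algorithms. Braverman, Garg and Woodruff [7] showed that finding the majority of $n$ random bits takes order $\log n$ bits of memory, and we use their way of dividing the memory among past inputs. The closest result to ours is due to Wu, Wang and Deng [14], who determined the trade-off between memory and samples for estimating a Gaussian mean. At fixed accuracy their trade-off has the form that ours takes for $B\ge N$. Their proof uses the Fisher information, which is not available for a noiseless discrete teacher. The method of Raz [13] has been extended to hidden-direction problems in which several moments match the Gaussian ones [12], whereas here the first moment is already informative.

Our main concern is the range $B\ll N$, where the answer fills almost all of the memory and a second logarithm appears. The idea is as follows. Since counters take order $\log N$ bits, a sweep over the synapses takes order $N\log N$ patterns, and it reduces the number of wrong weights by a constant factor. A student with hidden states can make the later sweeps much shorter by selecting near-threshold patterns, as SBPI does. This selection requires an accurate estimate of the teacher. Without hidden states, an accurate estimate leaves little room for counters, so the gain is lost and order $\log N$ full sweeps are needed. We prove that no encoding of the state avoids this conflict.

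Sect. 2 defines the problem and states the result. Sects. 3 and 4 collect tools on posterior distributions. Sect. 5 bounds the memory which the student can spend on recent patterns, and Sect. 6 converts this into a bound on the rate of learning. Sect. 7 completes the lower bound, Sect. 8 gives the matching algorithm, and Sect. 9 is a summary.

## 2 Definition of the learning problem and main result

Let $N$ be odd and let $w\in\{\pm1\}^N$ be the teacher. At each step a fresh uniform input $\xi\in\{\pm1\}^N$ is labelled by $\mathrm{sign}(w\cdot\xi)$. As in [3], we multiply the input by its label. The resulting patterns $X_1,X_2,\dots$ are independent given $w$, with law $P_w$ uniform on $\{x:w\cdot x>0\}$. The labels are then independent fair signs, and serve only as a source of randomness.

A student with $B$ hidden bits has a state $S_t=(J_t,h_t)$, where $J_t\in\{\pm1\}^N$ and $h_t$ takes at most $2^B$ values. Thus an even number $K$ of states per synapse corresponds to $B=N\log_2(K/2)$. An *on-line rule* starts from a state independent of $w$ and computes $S_t$ from $S_{t-1}$ and $X_t$ in an arbitrary way. It may use the time $t$ and a random tape free of charge. The solving time is $T_c=\min\{t:J_t=w\}$.

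**Theorem 1.** *Let $\mathcal T=N+N\log N\log\big(1+\frac N{B+1}\big)$. There are absolute constants $c,C>0$ such that the following holds for all large odd $N$ and all $B\ge0$.*

*(a) For a uniformly random teacher, every on-line rule has $\mathbb P(T_c\le c\mathcal T)<1/2$.*

*(b) There is a deterministic, time-independent rule with $\mathbb P(T_c\le C\mathcal T)\ge3/4$ for every teacher. Moreover, with probability at least $3/4$ it has $J_t=w$ for all $t\ge C\mathcal T$. This last property holds for every teacher if $B\ge1$, and for all but a fraction $o(1)$ of them otherwise.*

Logarithms are natural, and $c,C$ denote positive absolute constants which may change from line to line. We write $P_0$ for the uniform law on the cube, $\mathcal L(\cdot|V)$ for a conditional law, and $H,I,D$ for entropy, mutual information and relative entropy. A subscript, as in $I_V$ or $H_V$, means conditioning on the value of $V$ without averaging over it. A variable is *generated from* $V$ if it is a function of $V$ and of fresh randomness.

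Two facts are used repeatedly. Since $P_w\le2P_0$, any $n$ fresh patterns carry at most $n\log2$ of information about $w$. Also, by the chain rule,
$$I(A;A'|V,Y)\le I(A;A'|V)\quad\text{if $Y$ and $A'$ are independent given }(A,V).\tag{1}$$

Up to Sect. 7 the teacher is uniform. Fixing the random tape, we may assume that the rule is deterministic. We let patterns arrive at times $t\le0$ too, with the state constant up to time $0$. Let $L$ be the largest power of two not exceeding $N^{1/100}$, and let
$$\eta=N^{-1/40},\qquad N^{-\gamma}\le\varepsilon\le e^{-20},\qquad B\le N\log N,\qquad N/2\le T\le N^2 .\tag{2}$$
The absolute constant $\gamma\le10^{-3}$ is fixed in Sect. 7. The constants $c,C$ in Sects. 3–6 do not depend on it.

## 3 Decomposition into regular distributions

A law $\mu$ on the cube with mean $m$ has *spread* $\sigma=(1-|m|^2/N)^{1/2}$. A sign with mean $m_i$ has entropy at most $\sqrt{1-m_i^2}$, so
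$$H(\mu)\le N\sigma.\tag{3}$$
For $\kappa\ge1$, we call $\mu$ *$\kappa$-regular* if every law $\nu$ satisfies
$$\sum_iD(\nu_i\|\mu_i)\le\kappa D(\nu\|\mu),$$
where $\nu_i,\mu_i$ are the marginals. This is the entropic independence of [1]. Product laws are $1$-regular.

By Pinsker's inequality, regularity gives $|m_\nu-m|^2\le2\kappa D(\nu\|\mu)$, where $m_\nu$ is the mean of $\nu$. The variational formula for $D$ then gives $\log\mathbb E_\mu e^{v\cdot(w-m)}\le\kappa|v|^2/2$. Hence the covariance of $\mu$ has norm at most $\kappa$, and
$$\mathbb E_\nu|v\cdot(w-m)|\le|v|\sqrt{2\kappa\,(D(\nu\|\mu)+1)}.\tag{4}$$

Any law can be made regular by revealing a little more information. The next lemma is in the spirit of the decompositions of Austin [2] and Eldan [9].

**Lemma 2.** *For any random $w$ in the cube and any $\kappa\ge1$, there is a finite-valued $Y$ generated from $w$ such that $\mathcal L(w|Y)$ is always $\kappa$-regular and $\kappa I(w;Y)\le\sum_iI(w_i;Y)$.*

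*Proof.* Among the decompositions $\mathcal L(w)=\sum_yp_y\mu^y$, maximize
$$\sum_yp_y\Big[\kappa H(\mu^y)-\sum_iH(\mu^y_i)\Big].$$
A finite maximizer exists by Carathéodory's theorem and compactness. Comparison with the trivial decomposition gives the stated inequality.

Let $\mu$ be a component and let $\nu\ll\mu$. For small $t$ we can split $\mu=t\nu+(1-t)\nu^t$, with $D(\nu^t\|\mu)=O(t^2)$. This splitting cannot increase the objective, so $t\sum_iD(\nu_i\|\mu_i)\le\kappa tD(\nu\|\mu)+O(t^2)$. Let $t\to0$. ∎

**Lemma 3.** *Let $\pi$ be $\kappa$-regular and let $d=\mathbb ED(\mathcal L(w|V)\|\pi)$. There is $Y$ generated from $(w,V)$ such that $\nu=\mathcal L(w|V,Y)$ is always $2\kappa$-regular and*
$$\mathbb ED(\nu\|\pi)\le2d,\qquad\tfrac12\mathbb E|m_\nu-m_\pi|^2\le\mathbb E\sum_iD(\nu_i\|\pi_i)\le2\kappa d.$$

*Proof.* Apply Lemma 2 with $2\kappa$ for each value of $V$, and put $I=I(w;Y|V)$. Then $\mathbb ED(\nu\|\pi)=d+I$, and
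$$2\kappa I\le\sum_iI(w_i;Y|V)\le\mathbb E\sum_iD(\nu_i\|\pi_i)\le\kappa(d+I).$$
Thus $I\le d$. ∎

## 4 Distribution of the stability

Under a regular law of $w$, the stability $w\cdot x$ is nearly Gaussian for most $x$. Statements of this kind are classical [5, 8]. We need one which allows the law of $x$ to be far from uniform. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 4.** *Let $\nu$ be $\kappa$-regular, let $x$ have law $\rho$, and let $m$ be any vector with $\sigma^2=1-|m|^2/N>0$. Put $\delta=[\kappa(1+D(\rho\|P_0))+|m_\nu-m|^2]/N$. Then*
$$\mathbb E_\rho\sup_s\Big|\nu\{w:w\cdot x>s\}-\Phi\Big(\frac{m_\nu\cdot x-s}{\sigma\sqrt N}\Big)\Big|\le\frac{C\delta^{1/6}}\sigma .$$

*Proof.* We may assume $\delta\le1$. Put $v=w-m_\nu$ and $\chi_t(x)=\mathbb E_\nu e^{\mathrm it\,v\cdot x/\sqrt N}$ for $t>0$. Let $x^i$ be $x$ with its $i$-th sign reversed. Then
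$$\chi_t(x^i)-\chi_t(x)=-\frac{2\mathrm itx_i}{\sqrt N}\,\mathbb E_\nu\big[v_ie^{\mathrm it\,v\cdot x/\sqrt N}\big]+O(t^2/N).$$
The covariance bound gives $\sum_i|\chi_t(x^i)-\chi_t(x)|^2\le C\kappa(t^2+t^4)/N$.

A real function with $\sum_i(f(x^i)-f(x))^2\le a$ everywhere satisfies $\log\mathbb E_{P_0}e^{\lambda(f-\mathbb E_{P_0}f)}\le\lambda^2a/4$ [6, Sect. 5.2]. Applying this and the variational formula to the real and imaginary parts, we get
$$\mathbb E_\rho|\chi_t-\mathbb E_{P_0}\chi_t|\le C(t+t^2)\sqrt\delta .$$
Next,
$$\mathbb E_{P_0}\chi_t=\mathbb E_\nu\prod_i\cos(tv_i/\sqrt N)=\mathbb E_\nu e^{-t^2|v|^2/2N}+O(t^4/N).$$
Since $|v|^2=N-|m_\nu|^2-2m_\nu\cdot v$, we have $\mathbb E_\nu\big||v|^2/N-\sigma^2\big|\le C\sqrt\delta$. Therefore
$$\mathbb E_\rho|\chi_t-e^{-\sigma^2t^2/2}|\le C(t+t^2)\sqrt\delta+Ct^4\delta.$$
Esseen's smoothing inequality [10, Sect. XVI.3] bounds the supremum in the statement by
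$$C\int_0^{t_0}|\chi_t-e^{-\sigma^2t^2/2}|\,\frac{dt}t+\frac C{\sigma t_0}.$$
Take $t_0=\delta^{-1/6}$. ∎

To describe near-threshold patterns, define
$$b=\eta^{-1}\mathbf 1\{0<w\cdot x\le\eta\sqrt N\},\qquad\psi(z)=\min\{\phi(z)/\Phi(z),\ \log N\}.$$
We have $\psi(z)\le1+|z|$ and $\mathbb E_{P_w}b\le C$. Given $w\cdot x=s$, distinct terms $w_ix_i$ have mean product $(s^2-N)/(N(N-1))$. Hence, for every vector $v$,
$$\mathbb E_{P_0}\big[(v\cdot x)^2\,\big|\,w\cdot x=s\big]\le2|v|^2\qquad\text{if }s^2\le N.\tag{5}$$
For a variable $V$, let $f_V(x)$ be the mass which $\mathcal L(w|V)$ gives to $\{w:w\cdot x>0\}$.

**Lemma 5.** *Let $V_0$ be a function of $V_1$. Suppose that $\mathcal L(w|V_0)$ is always $\kappa$-regular, with mean $m$ and spread $\sigma$, and that $\kappa(1+I(w;V_1|V_0))\le N^{2/3}$. Let $x$ have law $P_w$ given $(w,V_1)$, and put $z=m\cdot x/(\sigma\sqrt N)$. If $U=U(V_1,x)\in[0,1]$ vanishes when $\sigma<\varepsilon/2$, then*
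$$\mathbb E\big[U|f_{V_1}(x)-\Phi(z)|\big]\le N^{-1/50},\qquad\big|\mathbb E[Ub]-\mathbb E[U\psi(z)/\sigma]\big|\le N^{-1/50}.$$

*Proof.* Apply Lemma 3 given $V_0$ to obtain $\nu=\mathcal L(w|V_1,Y)$. Let $\mathbb E_0$ be the expectation in which $x$ is instead uniform and independent of $(V_1,Y)$, restricted to $\sigma\ge\varepsilon/2$. Lemma 4 and the bound $\mathbb E|m_\nu-m|^2\le4N^{2/3}$ give
$$\mathbb E_0\sup_s\big|\nu\{w\cdot x>s\sqrt N\}-\Phi(z-s/\sigma)\big|\le CN^{-1/18}/\varepsilon.$$
The first claim follows by averaging over $Y$, since the true law of $x$ given $V_1$ is at most $2P_0$. For the second,
$$\mathbb E[Ub]=\frac2\eta\mathbb E_0\big[U\,\nu\{0<w\cdot x\le\eta\sqrt N\}\big],\qquad\mathbb E\Big[\frac{U\psi(z)}\sigma\Big]=2\mathbb E_0\Big[\frac{U\psi(z)}\sigma\nu\{w\cdot x>0\}\Big].$$
Since $|\psi\Phi-\phi|\le1/N$, both expressions are within $C\varepsilon^{-2}(\eta+N^{-1/18}/\eta)$ of $2\mathbb E_0[U\phi(z)/\sigma]$. ∎

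## 5 The memory left for recent patterns

Fix a time $u$. We first describe what the student knows about the teacher shortly before $u$. Lemma 2 gives $Y_u^*$, generated from $(w,S_{u-L})$, such that
$$I(w;Y^*_u|S_{u-L})\le\sqrt N$$
and the law of $w$ given $O_u=(S_{u-L},Y_u^*)$ is $\sqrt N$-regular. Let $\hat m$ and $\hat\sigma$ be the mean and spread of this law, and put $\bar\sigma=\max(\hat\sigma,\varepsilon/2)$. By the covariance bound,
$$\mathbb E\big||w-\hat m|^2-N\hat\sigma^2\big|=2\,\mathbb E|\hat m\cdot(w-\hat m)|\le2N^{3/4}.\tag{6}$$

We next describe what $S_u$ retains of the pattern of age $k$, for $1\le k\le L$. Put $t=u-k+1$ and
$$O_{u,k}=(O_u,\ X_{u-L+1},\dots,X_{t-1},\ S_u).$$
Apply Lemma 3 to $X_t$, with $\pi=P_0$. It gives $Z_{u,k}$, generated from $(X_t,O_{u,k})$, such that $\mathcal L(X_t|O_{u,k},Z_{u,k})$ is $2$-regular. Let $y_{u,k}\in[-1,1]^N$ be the mean of this law, and define
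$$\beta_{u,k}=\mathbb E\big[|y_{u,k}|^2/\bar\sigma\big].$$
The factor $1/\bar\sigma$ will account for the gain from selecting near-threshold patterns. The next lemma shows that only the hidden bits benefit from it.

**Lemma 6.** *For every $u$ we have $\sum_k\mathbb ED(\mathcal L(X_{u-k+1}|O_{u,k},Z_{u,k})\|P_0)\le CN\log N$. Moreover,*
$$\sum_{u=1}^{T+L}\sum_{k=1}^L\beta_{u,k}\le CT\,(N+B/\varepsilon).$$

*Proof.* Condition on $O_u$. By convexity, the mean of $D(\mathcal L(X_t|O_{u,k})\|P_0)$ is at most
$$\log2+I_{O_u}(X_t;S_u\,|\,w,X_{u-L+1},\dots,X_{t-1}).$$
These informations sum over $k$ to $H_{O_u}(S_u|w)\le N+B$. Lemma 3 gives the first claim, and also
$$\sum_k\mathbb E\big[|y_{u,k}|^2\,\big|\,O_u\big]\le4L+4H_{O_u}(S_u|w).\tag{7}$$

Put $\rho_t=-\log\mathbb P(w|S_t)$ and $\zeta=-\log(2^{N+B}\mathbb P(S_u))$, evaluated at the actual teacher and states. There are at most $2^{N+B}$ states, so $\mathbb Ee^\zeta\le1$ and $\mathbb E\zeta_+\le1$. Since $w$ is uniform, Bayes' rule reads
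$$-\log\mathbb P(S_u|w)=\rho_u+B\log2+\zeta.$$
The mean of the left side given $O_u$ is at least $H_{O_u}(S_u|w)$, by Gibbs' inequality. By (3),
$$\mathbb E[\rho_{u-L}|O_u]\le N\hat\sigma+D^*,\qquad D^*=D\big(\mathcal L(w|O_u)\,\|\,\mathcal L(w|S_{u-L})\big),$$
and $\mathbb ED^*\le\sqrt N$. Hence
$$H_{O_u}(S_u|w)\le N\hat\sigma+B+D^*+\mathbb E\big[\zeta_++(\rho_u-\rho_{u-L})_+\,\big|\,O_u\big].\tag{8}$$

It remains to bound the last term. Let $q(s'|s)$ be the transition law from time $u-L$ to time $u$ when the patterns are drawn from $P_0$. Then
$$\mathbb Ee^{\rho_{u-L}-\rho_u}\le2^L\sum_{s,s',w}\mathbb P(S_{u-L}=s)\,q(s'|s)\,\mathbb P(w|S_u=s')=2^L,$$
so $\mathbb E(\rho_{u-L}-\rho_u)_+\le L+1$. Also $\sum_{u=1}^{T+L}\mathbb E(\rho_u-\rho_{u-L})\le0$, because the sum telescopes and $\mathbb E\rho_t$ is maximal for $t\le0$. Therefore
$$\sum_{u=1}^{T+L}\mathbb E(\rho_u-\rho_{u-L})_+\le(T+L)(L+1).$$
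Insert (8) in (7) and divide by $\bar\sigma$. Use $\hat\sigma\le\bar\sigma$ for the term $N\hat\sigma$, and $\bar\sigma\ge\varepsilon/2$ for the others. ∎

## 6 Information gained in a block of patterns

Let $w'$ be obtained by reversing each sign of $w$ independently with probability $\varepsilon$, and put $n_i=\mathbf 1\{w_i\ne w_i'\}$. We introduce an observer who knows $w'$ and inspects the student periodically. To find $w$, the observer needs information of order $\varepsilon N\log(1/\varepsilon)$. The student does not know which signs were reversed, and we will show that only a fraction of order $\varepsilon$ of its work helps the observer.

Let $\ell\in[\sqrt L,L]$ be a power of two, let $1\le u_1\le\ell$, and put $u_i=u_1+(i-1)\ell$. The observer's records are
$$R_0=w',\qquad R_i=(R_{i-1},S_{u_i},Y_i),$$
where $Y_i$ is given by Lemma 2 with $\kappa=2$, conditionally on $(R_{i-1},S_{u_i})$. Thus $\mathcal L(w|R_i)$ is always $2$-regular.

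Fix a block, with end $u=u_i$ and initial record $R=R_{i-1}$. Let $m$ and $\sigma$ be the mean and spread of $\mathcal L(w|R)$. Write $\mathbb E'[\,\cdot\,]=\mathbb E[\mathbf 1\{\sigma\ge\varepsilon\}\,\cdot\,]$.

**Proposition 7.** *We have*
$$\mathbb E'I_R(w;S_u)\le\frac{C\varepsilon}N\sum_{k=1}^\ell\sqrt{k\ell}\;\beta_{u,k}+C\ell\,\varepsilon^{-C}L^{-c}.$$

*Proof.* Let $x_1,\dots,x_\ell$ be the patterns of the block. Put
$$M=S_u,\qquad F_j=(R,x_1,\dots,x_j),\qquad A_j=\mathbb E'I_{F_j}(w;M).$$
We must bound $A_0$, and we know that $A_\ell=0$. The symbol $e_j$ denotes nonnegative errors, changing from line to line, whose average over $j$ is at most $C\varepsilon^{-C}L^{-c}$.

**Step 1: auxiliary variables.** Let $\Gamma=(Y^*_u,X_{u-L+1},\dots,X_{u-\ell})$ and $G_j=(F_j,\Gamma)$. Given $(w,R)$, the variable $\Gamma$ is independent of the patterns of the block. We claim that
$$I(w;\Gamma|R)\le2\sqrt N.\tag{9}$$
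Since $\ell$ divides $L$, the record $R$ determines $S_{u-L}$, so $Y_u^*$ contributes at most $\sqrt N$. The part of $R$ added after time $u-L$ consists of variables $Y_i$, which can be dropped by (1), and of states determined by $S_{u-L}$ and the patterns in $\Gamma$. Those patterns therefore contribute at most $L\log2$, which proves (9).

Fix $j$ and put $k=\ell-j+1$. Abbreviate $x=x_j$, $O=O_{u,k}$, $Z=Z_{u,k}$ and $y=y_{u,k}$. Define
$$z=\frac{m\cdot x}{\sigma\sqrt N},\qquad g=\frac{\psi(z)}\sigma,\qquad\omega=1+\psi\Big(\frac{\hat m\cdot x}{\bar\sigma\sqrt N}\Big),\qquad\theta=\lceil g\omega\rceil,$$
with $g=0$ if $\sigma<\varepsilon$. The integer $\theta$ is a function of $G_j$, and it is at most $\Theta=3\varepsilon^{-1}\log^2N$. In particular $H(\theta)\le\log N$.

We apply Lemma 3 twice. First, given $R$, we extend $(G_{j-1},\theta)$ to $V'=(G_{j-1},\theta,Y)$, with $\mathcal L(w|V')$ being $4$-regular. Then, given $V'$, we extend $(M,Z)$ to $V=(V',M,Z,Y')$, with $\mathcal L(w|V)$ being $8$-regular. Put
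$$m'=\mathbb E[w|V'],\qquad\Delta=\mathbb E[w|V]-m',\qquad Q=\sum_iD\big(\mathcal L(w_i|V)\,\|\,\mathcal L(w_i|V')\big).$$
The variable $Z$ is generated from $(G_j,M)$. Hence Lemma 3, (1) and (9) give
$$\mathbb E|m'-m|^2\le C\sqrt N,\qquad\mathbb E[Q|G_{j-1},\theta]\le8I_{G_{j-1},\theta}(w;x,M).\tag{10}$$
In particular $\mathbb E|\Delta|^2\le2\,\mathbb EQ\le16\ell$.

The variable $V$ determines $(O,Z)$, and it says little more about $x$:
$$I(x;V|O,Z)\le I(x;w|O,Z)+H(\theta)\le2L.\tag{11}$$
For the first inequality, $R$ is independent of $x$ given $(w,O,Z)$, and the rest of $V$ is generated from $(w,O,Z,R,\theta)$. For the second, $(x,O,Z)$ is generated from $O_u$ and $L$ fresh patterns.

**Step 2: reduction to a shift of the mean.** By the chain rule, $A_{j-1}-A_j$ is the $\mathbb E'$-average of
$$I_R(w;x|F_{j-1})-I_R(w;x|F_{j-1},M).$$
In the second term, add to the conditioning first $\Gamma$, then $(\theta,Z)$, then $(Y,Y')$. By (1), with the roles of $w$ and $x$ exchanged at the middle step, this cannot increase it. The law of $w$ given $(V,x)$ is supported on $\{w\cdot x>0\}$, so its divergence from $\mathcal L(w|V)$ is at least $-\log f_V(x)$. The first term equals the mean of $-\log f_{F_{j-1}}(x)$. Thus
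$$A_{j-1}-A_j\le\mathbb E'\log\frac{f_V(x)}{f_{F_{j-1}}(x)}.$$

Put $z'=(m'+\Delta)\cdot x/(\sigma\sqrt N)$ and
$$r=|f_V(x)-\Phi(z')|+|f_{F_{j-1}}(x)-\Phi(z)|.$$
By Lemma 6 and (11), $\mathbb ED(\mathcal L(x|V)\|P_0)$ is at most $CN\log N/\ell$ on average over $j$. Apply Lemma 4 given $V$ to the first part of $r$, and Lemma 5 to the second. The average of $\mathbb E'r$ over $j$ is then at most $C\varepsilon^{-1}(\log N/\ell)^{1/6}$.

Let $\tau=L^{-1/50}$. The event that $r>\tau^2$ or $f_{F_{j-1}}(x)<\tau$ has $\mathbb E'$-measure at most $\tau^{-2}\mathbb E'r+2\tau$. Since $\mathbb E[1/f_{F_{j-1}}(x)]\le2$, its contribution is an error $e_j$, by the Cauchy–Schwarz inequality. Outside this event $\Phi(z)\ge\tau/2$, so $\psi(z)=\phi(z)/\Phi(z)$. The concavity of $\log\Phi$ then bounds the logarithm by $\psi(z)|z'-z|+C\tau$. Therefore
$$A_{j-1}-A_j\le N^{-1/2}\,\mathbb E'\big[g\,|(m'-m+\Delta)\cdot x|\big]+e_j.$$

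We have $\mathbb ED(\mathcal L(x|V')\|P_0)\le\log2+H(\theta)$. So (4) and (10) give $\mathbb E|(m'-m)\cdot x|\le CN^{1/4}\log N$. Similarly, (4) applied to the regular law $\mathcal L(x|O,Z)$, together with (11), gives $\mathbb E|\Delta\cdot(x-y)|\le CL$. As $g\le\varepsilon^{-1}\log N$, we conclude that
$$A_{j-1}-A_j\le N^{-1/2}\,\mathbb E'\big[g\,|\Delta\cdot y|\big]+e_j.\tag{12}$$

**Step 3: the reversed signs are rare.** Let $p_i=\mathbb E[n_i|V]$ and $p_i'=\mathbb E[n_i|V']$, and let $Q_i$ be the $i$-th term of $Q$. Since $(\sqrt{p_i}-\sqrt{p_i'})^2\le Q_i$, we have $|\Delta_i|=2|p_i-p_i'|\le4\sqrt{Q_ip_i}+2Q_i$. Hence
$$|\Delta\cdot y|\le4\Big(Q\sum_ip_iy_i^2\Big)^{1/2}+2Q.$$
The vector $y$ was constructed without reference to $w'$, so it is independent of $(n_i)$. As $y_i^2\le1$, the variable $\chi=\sum_in_iy_i^2-2\varepsilon|y|^2$ satisfies $\mathbb Ee^\chi\le1$, and so $\mathbb E\chi_+\le1$. Since $V$ determines $y$,
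$$\sum_ip_iy_i^2\le2\varepsilon|y|^2+\mathbb E[\chi_+|V].$$
It follows that $|\Delta\cdot y|\le6\sqrt{\varepsilon Q}\,|y|$, up to terms of mean $O(\ell)$.

Put $\lambda_k=c_0/\sqrt{k\ell}$, with a small absolute constant $c_0$, and $U=|y|^2/(\omega N)\le1$. By (12) and the inequality of arithmetic and geometric means,
$$A_{j-1}-A_j\le\lambda_k\,\mathbb E'[\theta Q]+\frac{9\varepsilon}{\lambda_k}\,\mathbb E'[gU]+e_j.\tag{13}$$

**Step 4: the second term of (13).** The weight $g$ is large on patterns which the observer knows to be near threshold. We replace it by the corresponding weight for the student.

First, the event $\mathcal E=\{\sigma\ge\varepsilon,\ \hat\sigma<\varepsilon/2\}$ is rare. Let $m''=\mathbb E[w|G_0]$, so that $\mathbb E|m''-m|^2\le8\sqrt N$ by (9). On $\mathcal E$,
$$\mathbb E\big[|w-\hat m|^2\,\big|\,G_0\big]-N\hat\sigma^2\ge N-|m''|^2-\tfrac14N\varepsilon^2\ge\tfrac34N\varepsilon^2-2\sqrt N|m''-m|.$$
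Together with (6), this gives $\mathbb P(\mathcal E)\le C\varepsilon^{-2}N^{-1/4}$.

Now use Lemma 5 twice, first with $V_0=R$ and then with $V_0=O_u$. In both cases $V_1$ consists of $V_0$, $O_u$, the randomness used to generate $Z$, and all the patterns of $(u-L,u]$ other than $x$. Then $U$ is a function of $(V_1,x)$. The information $I(w;V_1|V_0)$ is at most $3\sqrt N$ in the first case and $L$ in the second, so the lemma applies. We obtain
$$\begin{aligned}\mathbb E'[gU]&\le\mathbb E'[bU]+N^{-1/50}\\&\le\mathbb E\big[\mathbf 1\{\hat\sigma\ge\varepsilon/2\}\,bU\big]+C\,\mathbb P(\mathcal E)+N^{-1/50}\\&\le\beta_{u,k}/N+CN^{-1/50}.\end{aligned}\tag{14}$$
In the last line, the factor $\psi$ produced by Lemma 5 is cancelled by $\omega$. The remainder is still an error $e_j$ after multiplication by $1/\lambda_k\le L/c_0$.

**Step 5: the first term of (13).** Put $a_j=I_{G_j}(w;M)\in[0,\ell]$ and $\bar a_j=\mathbb E[a_j|G_{j-1}]$. By (1), $\mathbb E'\bar a_j\le A_j$. By (10) and the chain rule,
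$$\mathbb E'[\theta Q]\le8\Theta+8\,\mathbb E'[\theta a_j]\le8\Theta+8\Theta\,\mathbb E|a_j-\bar a_j|+8\,\mathbb E'[\theta\bar a_j].\tag{15}$$
The chain rule also gives $a_{j-1}\le\bar a_j+\log2$. Therefore $\mathbb Ea_j^2-\mathbb Ea_{j-1}^2\ge\mathbb E(a_j-\bar a_j)^2-2\ell$, and summing gives
$$\sum_j\mathbb E(a_j-\bar a_j)^2\le2\ell^2.$$
Since $\sum_k\lambda_k^2\le C\log\ell/\ell$, the first two terms on the right of (15), multiplied by $\lambda_k$, have sum at most $C\Theta\sqrt{\ell\log\ell}$. They are errors $e_j$.

For the last term we use $\theta\le1+g\omega$. Lemma 5, with $V_0=R$, $V_1=G_{j-1}$ and test function $\omega\bar a_j/(2\ell\log N)$, gives
$$\mathbb E'[g\omega\bar a_j]\le\mathbb E'[b\omega\bar a_j]+e_j.$$
If $b\neq0$ then $|\hat m\cdot x|\le\eta\sqrt N+|(w-\hat m)\cdot x|$. Since $\eta\le\bar\sigma$, (5) yields
$$\mathbb E[b\omega\,|\,w,G_{j-1}]\le C\Big(1+\frac{|w-\hat m|^2}{\bar\sigma^2N}\Big).$$
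By (6), it follows that $\mathbb E'[\theta\bar a_j]\le CA_j+e_j$.

**Conclusion.** Combining (13)–(15),
$$A_{j-1}-A_j\le C_1\lambda_kA_j+\frac{9\varepsilon\beta_{u,k}}{\lambda_kN}+e_j,$$
where $C_1$ does not depend on $c_0$. Since $\sum_k\lambda_k\le2c_0$, we can choose $c_0$ so that $C_1\sum_k\lambda_k\le1/2$. Summing backwards from $A_\ell=0$ gives
$$\max_jA_j\le\tfrac12\max_jA_j+\sum_k\frac{9\varepsilon\beta_{u,k}}{\lambda_kN}+\sum_je_j,$$
which proves the proposition. ∎

## 7 Lower bound on the solving time

We now prove Theorem 1(a). Since $P_w\le2P_0$, we have $\mathbb P(J_t=w)\le2^{t-N}$, and so $\mathbb P(T_c\le N/2)=o(1)$. This settles the case $B>N\log N$, in which $\mathcal T\le2N$. We may therefore assume (2) and suppose that $\mathbb P(T_c\le T)\ge1/2$.

Stop the observer at the first index $i^*$ at which $\mathcal L(w|R_{i^*})$ has spread less than $\varepsilon$, or $u_{i^*}\ge T$. Let $I^*=I(w;R_{i^*}|w')$. We bound $I^*$ from both sides.

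**Upper bound on $I^*$.** The chain rule splits $I^*$ into the contributions of the states $S_{u_i}$ and of the variables $Y_i$. By Lemma 2 and the chain rule for each coordinate, the latter total at most $\frac12\sum_jI(w_j;R_{i^*}|w')$. This is at most $I^*/2$, since $\mathcal L(w|w')$ is a product law. Hence $I^*$ is at most twice the sum over blocks of the bound in Proposition 7.

Fix $\gamma$ so small that $\varepsilon^{-C}L^{-c}\le\varepsilon/\log N$ in that bound. The average of $I^*$ over $u_1\in\{1,\dots,\ell\}$ is then at most
$$\frac{C\varepsilon}N\sum_{u=1}^{T+L}\sum_{k\le\ell}\sqrt{k/\ell}\;\beta_{u,k}+\frac{C\varepsilon T}{\log N}.$$
Next average over $\ell$. There are at least $c\log N$ admissible powers of two, and $\sum_{\ell\ge k}\sqrt{k/\ell}\le4$ for each $k$. By Lemma 6, some choice of $\ell$ and $u_1$ satisfies
$$I^*\le\frac{C\varepsilon T}{\log N}\Big(1+\frac B{\varepsilon N}\Big).\tag{16}$$

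**Lower bound on $I^*$.** Let $\mu$ be $2$-regular with spread at least $\varepsilon$. Testing regularity on a point mass gives
$$2\log\frac1{\mu(w)}\ge\sum_i\log\frac1{\mu_i(w_i)}\ge\frac{N\varepsilon^2}4.$$
The probability that $J_t=w$ at some time $t\le u_{i^*}$ is thus at most $2T\,2^\ell e^{-N\varepsilon^2/8}=o(1)$. Consequently, with probability at least $1/2-o(1)$, the observer stops with spread less than $\varepsilon$.

On that event, reveal $w$ to the observer. By (3), this adds at most $\varepsilon N$ of information. The observer now has a guess $\tilde w$ for which the event
$$\Big\{\tilde w=w,\ \sum_in_i\ge\varepsilon N/2\Big\}$$
has probability at least $1/2-o(1)$. If $\tilde w$ and $w$ were independent given $w'$, this event would have probability at most $\varepsilon^{\varepsilon N/2}$. The data processing inequality gives
$$\big(\tfrac12-o(1)\big)\frac{\varepsilon N}2\log\frac1\varepsilon\le I^*+\varepsilon N+\log2.$$
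As $\log(1/\varepsilon)\ge20$, we obtain $I^*\ge\frac18\varepsilon N\log(1/\varepsilon)$.

Comparison with (16) gives
$$T\ge\frac{c\,N\log N\,\log(1/\varepsilon)}{1+B/(\varepsilon N)}.$$
If $B\le e^{-20}N$, take $\varepsilon=\max(B/N,N^{-\gamma})$. The denominator is at most $2$, and $\log(1/\varepsilon)\ge c\log(1+N/(B+1))$. Otherwise take $\varepsilon=e^{-20}$, which gives $T\ge cN^2\log N/B$. Since also $T\ge N/2$, in both cases $T\ge c\mathcal T$. Decreasing $c$ proves Theorem 1(a). ∎

## 8 An algorithm attaining the bound

The algorithm relies on near-threshold patterns, as in [3, 4], and reuses a workspace for successive groups of coordinates, as in [14]. At first the workspace consists of the weights which have not yet been determined.

Let $\hat J\in\{-1,0,1\}^N$ be a fixed estimate and let $1\le s\le16N$. A *test* of a group of $g$ synapses collects $n$ patterns satisfying $|\hat J\cdot x|\le2\sqrt s+1$. For each synapse $i$ of the group, it sums the votes
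$$x_i\,\mathbf 1\Big\{\Big|\sum_{j\ne i}\hat J_jx_j\Big|\le2\sqrt s\Big\}$$
and returns the sign of the sum, with ties resolved as $+1$. Its counters take at most $(2n+1)^{g+1}$ values.

**Lemma 8.** *A test uses at most $Cn\sqrt{N/s}$ patterns in expectation. If $|\hat J-w|^2\le s$, each verdict is wrong with probability at most $e^{-cn/s}$.*

*Proof.* The acceptance event is symmetric under $x\to-x$, so it has the same probability under $P_w$ and $P_0$. Binomial estimates show that this probability is at least $c\sqrt{s/N}$. If $|\hat J-w|^2\le s$, it is also at most $C\sqrt{s/N}$, since either $s\ge N/2$ or $\hat J$ has at least $N/2$ nonzero entries.

Given the other inputs, $x_i$ is unbiased unless $\sum_{j\ne i}w_jx_j=0$, in which case $x_i=w_i$. This case has probability at least $c/\sqrt N$. Conditionally on it, $\sum_{j\ne i}\hat J_jx_j$ has second moment at most $2s$, by (5) in dimension $N-1$. The vote is therefore nonzero with conditional probability at least $1/2$. Every pattern with a nonzero vote is accepted. Hence, on an accepted pattern, $w_i$ times the vote has mean at least $c/\sqrt s$. Hoeffding's inequality completes the proof. ∎

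**Filling phase.** Start from $\hat J=0$ and determine the weights in order. Put $\Lambda=\log(2+N/(B+1))$. When $r$ weights remain, test the next $g$ of them with
$$s=2r,\qquad n=\lceil C_2r\Lambda\rceil,\qquad g=\Big\lfloor\frac r{4\log_2(2n+1)}\Big\rfloor,$$
and enter the verdicts in $\hat J$. The constant $C_2$ is chosen to make the error bound of Lemma 8 at most $e^{-20\Lambda}$. Stop as soon as $r\le r_0$, where $r_0\ge\frac14\log_2N$ is specified below. Until then $1\le g\le r/4$.

At level $r$, the estimate and the counters together have at most $2^{N-r}2^{r/2}$ states. All levels together have $O(2^{N-r_0/2})=o(2^N)$ states. We encode them injectively as weight vectors, so that neither hidden states nor an external clock are needed. A test takes expected time $O(\Lambda\sqrt{rN})$, and $O(\log N)$ tests halve $r$. The phase therefore takes expected time $O(\Lambda N\log N)$.

**The case $B\le N^{0.9}$.** Take $r_0=\frac14\log_2N$. Since $e^{-20\Lambda}=O(N^{-2})$, all verdicts are correct with probability $1-o(1)$. With $r\le r_0$ weights left, wait for a pattern such that $\hat J\cdot x=1-r$. The condition $w\cdot x>0$ then forces $w_i=x_i$ at all the remaining sites, and the student sets its weights to the completed vector. Such a pattern has probability at least $c2^{-r}/\sqrt N\ge cN^{-3/4}$. The total expected time is $O(N\log^2N)=O(\mathcal T)$.

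Weight vectors which encode no working state are declared absorbing. This covers all but a fraction $o(1)$ of the teachers. If $B\ge1$, a hidden bit marks the end of learning for every teacher.

**The case $B>N^{0.9}$.** If $B\ge N$, skip the filling phase, start from arbitrary weights, and put $d_0=N$.

If $B<N$, run the filling phase with $r_0=N(B/N)^4$, marking it by one hidden value. Count the wrong verdicts of those tests which begin with $|\hat J-w|^2\le s$. Their expected number is at most $Ne^{-20\Lambda}\le r_0/100$. With probability at least $0.96$ there are at most $r_0/4$ of them, and then, by induction, every test begins with $|\hat J-w|^2\le s$. Complete the weights arbitrarily. At most $d_0=2r_0$ of them are wrong.

The remaining errors are removed by sweeps. For $k=0,1,\dots$, as long as $d_k=4^{-k}d_0\ge1$, test all the synapses in groups of size $\min(N,\lfloor cB/\log N\rfloor)$. Use the current weights as $\hat J$, take
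$$s=8d_k,\qquad n=\lceil Cs\log(4N/d_k)\rceil,$$
and overwrite each group with its verdicts. The counters and the indices of the sweep and group fit in the $B$ hidden bits. Halt after the last sweep.

For large $C$, the error bound of Lemma 8 is at most $d_k^2/(1600N^2)$. Suppose that sweep $k$ begins with at most $d_k$ errors. By the same counting argument, it ends with fewer than $d_{k+1}$ errors, except with probability $d_k/(400N)$. These probabilities sum to less than $0.01$. So the final weights equal $w$ with probability at least $0.95$.

The expected duration of the sweeps is at most
$$C\Big(1+\frac{N\log N}B\Big)\sum_k\sqrt{d_kN}\,\log\frac{4N}{d_k}\le C\Big(1+\frac{N\log N}B\Big)N\Big(\frac{d_0}N\Big)^{1/4}=O(\mathcal T).$$
The filling phase, when it is used, also takes expected time $O(\mathcal T)$. In both cases, Markov's inequality for the duration proves Theorem 1(b). ∎

## 9 Summary

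We have determined, up to absolute constants, the number of random patterns needed to identify a noiseless binary teacher on-line, for every amount of hidden memory. In terms of an even number $K$ of states per synapse, Theorem 1 gives the following orders.

| States per synapse | Optimal solving time |
|---|---|
| $K=2$ (no hidden states) | $N\log^2N$ |
| $4\le K\le N$ | $N\log N/\log K$ |
| $K\ge N$ | $N$ |

Hidden states are thus unnecessary for learning in nearly linear time, but the first hidden bit per synapse is worth a factor of order $\log N$. The full gain requires order $N$ hidden bits in total. With $N^{1-\delta}$ of them, for any fixed $\delta>0$, the optimum is still of order $N\log^2N$. The solving time $N\sqrt{\log N}$ of [3] requires $\exp(\Omega(\sqrt{\log N}))$ states per synapse, and that many suffice.

The lower bound applies in particular to the local rules of biological interest. The matching algorithm coordinates the synapses globally, and we make no claim that local rules attain these times.
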